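# Reformulations in Mathematical Programming: Iterated Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjoining symmetry breaking constraints to a mathematical program can create new symmetries, which can be broken in turn. We ask how many such rounds can remove optima from a program in $n$ variables. Even with reformulations on the same variables between rounds, there are at most $\log_2 n!$, provided that every round enforces the standard orbit constraints or every round keeps exactly one optimum per orbit. The bound is attained up to a constant factor in the first case, and up to a factor $1-o(1)$ in the second, by programs whose solution group has order two before every round. If the orbit constraints come from the formulation group, are adjoined without any reformulation, and involve orbits of polylogarithmic length, the bound drops to $O(n\log\log n)$. Linearly many rounds of this last kind are possible, and on a family of mixed-integer linear programs they reduce Branch-and-Bound trees (without cutting planes) from exponential to linear size.

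## 1 Introduction

Let $P$ be a Mixed-Integer Nonlinear Program

$$\min\{f(x)\mid g(x)\le b,\ x\in[x^L,x^U],\ x_i\in\mathbb Z\text{ for }i\in Z\} \tag{1}$$

in $n$ variables. Liberti [12] associates two permutation groups with $P$. The *solution group* is the stabilizer of the set of global optima. Its subgroup, the *formulation group*, consists of the permutations that preserve (1) as written, up to reordering the constraints and the arguments of commutative operators. Given an orbit $\omega$ of a subgroup $G$ of either group and a *leader* $i\in\omega$, some optimum satisfies the Symmetry Breaking Constraints (SBCs)

$$\forall j\in\omega\smallsetminus\{i\}\qquad x_i\le x_j. \tag{2}$$

If $G$ induces the full symmetric group on $\omega=\{j_1,\dots,j_k\}$, one may use instead

$$x_{j_1}\le x_{j_2}\le\dots\le x_{j_k}. \tag{3}$$

The program obtained by adjoining SBCs is a *narrowing* of $P$.

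The conclusion of [12] lists, among the drawbacks of this method, that new constraints can bring new formulation symmetries. But then the method applies again. How long can this go on, and how much can it gain? A narrowing is usually presolved, which also changes its formulation group, so our definition allows the program to be rewritten between rounds.

**1.1 Definition**
*An* iterated narrowing *with $T$ rounds is a sequence of programs $P_0,\dots,P_T$ in the same $n$ variables, with sets of optima $X_0\supsetneq\dots\supsetneq X_T\ne\emptyset$, together with a subgroup $G_t$ of the solution group of $P_{t-1}$ for each $t\ge1$. Round $t$ is:*

- *a* leader round *if, for some orbit of $G_t$ and some leader, (2) holds throughout $X_t$ but not throughout $X_{t-1}$;*
- complete *if $X_t$ contains exactly one point of each $G_t$-orbit in $X_{t-1}$;*
- plain *if $G_t$ lies in the formulation group of $P_{t-1}$, and $P_t$ is just $P_{t-1}$ with (2) or (3) adjoined for one orbit of $G_t$.*

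If no symmetry is created, the groups form a decreasing chain, and such chains have length $O(n)$. We show that in general the answer is $\Theta(n\log n)$.

1. If all rounds are leader rounds, or all are complete, then $T\le\log_2n!$ (Thms. 4.1 and 4.2).
2. There are iterations with $\Omega(n\log n)$ rounds, each both a leader round and complete, in which the whole solution group has order two before every round. This happens for nonlinear programs of polynomial size (Thm. 5.2). It also happens for binary programs, although these have at most $2^n$ optima (Thm. 5.3).
3. The largest number of complete rounds is $(1-o(1))\log_2n!$, again with solution groups of order two (Thm. 5.4). On a logarithmic scale, iterating from a single involution can thus remove as many optima as breaking all of $S_n$.
4. Plain iterations on orbits of length at most $\kappa$ have $O(n\log\kappa+n\log\log n)$ rounds (Thm. 6.2). The reformulations between rounds are therefore indispensable in items 2 and 3.
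5. Plain iterations can have $\Omega(n)$ complete rounds. For Branch-and-Bound (BB) without cutting planes, they can be exponentially better than breaking the solution group once (Thm. 7.1).

Sections 2 and 3 contain notation and earlier work. We prove termination in Sect. 4 and construct long iterations in Sect. 5. Plain iterations are studied in Sect. 6 and applied to BB in Sect. 7.

## 2 Notation

Permutations act on the left, with $(\pi x)_{\pi(i)}=x_i$, and $e$ is the identity. The setwise stabilizer in $S_n$ of $X\subseteq\mathbb R^n$ is $\mathrm{stab}(X)$. A *comparison* is a constraint $x_i-x_j\le0$. We often use the fact that an orbit of a group of automorphisms of a finite poset is an antichain.

If (2) holds throughout a $G$-invariant set, then by transitivity the coordinates in $\omega$ are equal at each of its points. Hence every plain round is a leader round.

The *lexicographic rule* keeps the lexicographically smallest point of each $G$-orbit. When it removes a point, it gives a complete round that is also a leader round. The leader is the first index whose orbit carries coordinates that are not identically equal.

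Every finite set $X$ is the set of optima of a program with formulation group $\mathrm{stab}(X)$: minimize $\prod_{v\in X}\sum_i(x_i-v_i)^2$ over a large cube. If $X\subseteq\{0,1\}^n$, one can use a binary linear program with constant objective and the constraint

$$\sum_{v_i=1}x_i-\sum_{v_i=0}x_i\le \sum_i v_i-1$$

for each binary $v\notin X$. These formulations may have exponential size. We rely on them only in Thms. 5.3 and 5.4.

## 3 Literature review

The closest work repeats (2) along a stabilizer chain, as in Liberti and Ostrowski [13] and Salvagnin [15]. The geometry of the resulting fundamental domains is studied in [16]. Each group in the chain is a point stabilizer in the previous one, so there are at most $n-1$ rounds. More generally, every strictly decreasing chain of subgroups of $S_n$ has length less than $3n/2$ [4]. Lexicographic constraints [5] and other fundamental domains [9] likewise treat a fixed group.

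It is well known that restricting a problem can create symmetry. Conditional symmetry breaking [10] and orbital branching [14] exploit this at the nodes of a search tree, and symmetry-based fixing is used in SAT preprocessing [1]. We do not claim the idea of detecting symmetry repeatedly. We are not aware, however, of earlier results on the extremal number of rounds when the groups are not nested.

Several of our tools come from other areas. Counting linear extensions is standard in sorting under partial information [8]. Doubling a set of subproducts is the cube method of Babai and Szemerédi [3]. Sect. 5.1 adapts the wiring of multistage switching networks [11]. Distinguishing vertices by a random sample goes back to Babai [2]. Convexity arguments for lower bounds on BB trees appear in [6, 7].

## 4 Termination

Counting optima does not bound the number of rounds. There may be infinitely many, and a symmetry may fix nearly all of them. We count objects attached to the variables instead.

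**4.1 Theorem**
*If all rounds are leader rounds, then $T\le\log_2n!$.*

*Proof.* For nonempty $X\subseteq\mathbb R^n$, write $i\preceq j$ if $x_i\le x_j$ for all $x\in X$. Let $Q(X)$ be the poset of equivalence classes of this preorder, and let $\epsilon(X)$ be its number of linear extensions. Since $1\le\epsilon(X)\le n!$, it suffices to prove $\epsilon(X_t)\le\epsilon(X_{t-1})/2$.

Let $\omega$ and $i$ be the orbit and the leader of round $t$. The group $G_t$ acts on $Q(X_{t-1})$ by automorphisms. The classes meeting $\omega$ form an orbit, hence an antichain. Their number $k$ is at least 2, because (2) fails somewhere on $X_{t-1}$. Placing the class of $i$ below the other $k-1$ classes generates a poset $Q'$. By transitivity each of the $k$ classes comes first among them equally often, so $Q'$ has $\epsilon(X_{t-1})/k$ linear extensions.

All relations of $Q'$ hold on $X_t$, and each class of $Q(X_t)$ is a union of elements of $Q'$. Fix a linear extension $\lambda$ of $Q'$. Given a linear extension of $Q(X_t)$, order each of its classes internally by $\lambda$. This maps the linear extensions of $Q(X_t)$ injectively to those of $Q'$. □

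A complete round may choose its representatives arbitrarily and need not imply any comparison, so it requires a different argument.

**4.2 Theorem**
*If all rounds are complete, then $T\le\log_2n!$.*

*Proof.* Let $f_t:X_{t-1}\to X_t$ send each point to the representative of its $G_t$-orbit. Put $F_t=f_t\circ\dots\circ f_1$, with $F_0$ the identity, and

$$M_t=\{\pi\in S_n\mid \forall x\in X_t\ \ (\pi x\in X_0\ \wedge\ F_t(\pi x)=x)\}.$$

Then $e\in M_0$. Since $X_t\ne X_{t-1}$, there are $g\in G_t$ and $x^*\in X_t$ with $gx^*\ne x^*$. For $\pi\in M_{t-1}$ and $x\in X_t$, both $x$ and $gx$ lie in $X_{t-1}$, so

$$F_{t-1}(\pi x)=x,\qquad F_{t-1}(\pi gx)=gx.$$

Applying $f_t$ shows that $M_t$ contains $M_{t-1}$ and $M_{t-1}g$. Taking $x=x^*$ shows that these two sets are disjoint. Thus $2^T\le|M_T|\le n!$. □

## 5 Long iterations

We construct the sets of optima backwards, by repeatedly *unfolding* a set $X$ into $X\cup\pi X$ for an involution $\pi$. We must ensure that a simple SBC recovers $X$, and that the union has no symmetry other than $e$ and $\pi$.

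### 5.1 A switching network

Let $N=4^k$ with $k\ge1$. Index the variables by $0,\dots,2N-1$ and split them into two *banks*, $[0,N)$ and $[N,2N)$.

For $1\le r\le k$, put $h=4^{r-1}$. A *quad of level $r$* is a tuple

$$(a,b,c,d)=(p,\ p+h,\ p+2h,\ p+3h),$$

where the base-4 digit of $p$ of weight $h$ is zero. Its *blocks* $I_0,I_1,I_2,I_3$ are the intervals of the form $[qh,(q+1)h)$, $q\in\mathbb Z$, containing $a,b,c,d$ respectively. The quads of one level partition each bank. Two of them have either the same four blocks or disjoint blocks.

There are $T=kN/2$ quads. List them as $Q_t=(a_t,b_t,c_t,d_t)$, $1\le t\le T$, by nondecreasing level and alternating between the banks. Define the involutions

$$\pi_1=(a_1\,b_1),\qquad \pi_t=(a_t\,b_t)(a_{t-1}\,c_{t-1})(b_{t-1}\,d_{t-1})\quad(t\ge2).$$

Let $z=(0,1,\dots,2N-1)$, $U_0=\{z\}$ and $U_t=U_{t-1}\cup\pi_tU_{t-1}$.

The *range* of a coordinate in a set is the pair formed by its smallest and largest values on the set. Relative to a quad, a range has *type* $ij$ if these values lie in $I_i$ and $I_j$. We name three states of a quad by the types of its coordinates.

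| State | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| fresh | 00 | 11 | 22 | 33 |
| open | 01 | 01 | 22 | 33 |
| closed | 02 | 03 | 02 | 03 |

**5.1 Lemma**
*(a) $Q_t$ is fresh in $U_{t-1}$, open in $U_t$ and, if $t<T$, closed in $U_{t+1}$.*

*(b) In $U_t$, the only coordinates of type 01 relative to $Q_t$ are $a_t$ and $b_t$.*

*(c) If $(i\,j)$ is a cycle of $\pi_t$ with $i<j$, then $u_i<u_j$ for all $u\in U_{t-1}$.*

*Proof.* Unfolding by $\pi_s$ gives both coordinates of each of its cycles the union of their two value sets, and leaves the other value sets unchanged. Within a bank the quads are treated one after another: $Q_s$ is treated by $\pi_s$ and $\pi_{s+1}$, before the next quad $Q_{s+2}$ of that bank.

A quad of level less than $r$ lies within a block of level $r$. Hence all quads of level $r$ in a bank are fresh when that level begins. They are disjoint, so during that level each is changed only by its own two steps, which make it open and then closed. This proves (a).

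In $U_t$ the other quads of the same bank and level as $Q_t$ are fresh or closed, and values never change bank. This proves (b). Finally, (c) holds because in $U_{t-1}$ the quad $Q_t$ is fresh and, if $t\ge2$, the quad $Q_{t-1}$ is open. □

**5.2 Theorem**
*Let $n=2\cdot4^k$ and $T=\frac n8\log_2\frac n2$. There are nonlinear programs $R_0,\dots,R_T$ in $n$ variables, with expression trees of total size $O(n^2\log n)$, such that for all $t\ge1$:*

*(a) the formulation group and the solution group of $R_t$ both equal $\{e,\pi_t\}$;*

*(b) adjoining $x_i\le x_j$ to $R_t$, for any cycle $(i\,j)$ of $\pi_t$ with $i<j$, gives a program with the same optima as $R_{t-1}$.*

*Thus $R_T,\dots,R_0$ is an iterated narrowing with $T$ rounds, each both a leader round and complete.*

*Proof.* By Lemma 5.1(c), for each such cycle,

$$U_{t-1}=\{u\in U_t\mid u_i\le u_j\}. \tag{4}$$

We show by induction that $\mathrm{stab}(U_t)=\{e,\pi_t\}$, starting from $\mathrm{stab}(U_0)=\{e\}$. Any $g\in\mathrm{stab}(U_t)$ preserves ranges, so it preserves $\{a_t,b_t\}$ by Lemma 5.1(b). After multiplying by $\pi_t$ if necessary, we may assume that $g$ fixes both indices. By (4), $g$ then stabilizes $U_{t-1}$. Thus $g=e$, or $t\ge2$ and $g=\pi_{t-1}$. The latter is impossible: $\pi_{t-1}$ exchanges $a_{t-1}$ and $b_{t-1}$, whose ranges in $U_t$ differ because $Q_{t-1}$ is closed.

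We now define $R_t$. Put $y^t=x$. For $s=t,\dots,1$, obtain the vector of expressions $y^{s-1}$ from $y^s$ by replacing, for each cycle $(i\,j)$ of $\pi_s$ with $i<j$, the entries $i$ and $j$ by $\min(y^s_i,y^s_j)$ and $\max(y^s_i,y^s_j)$. The program $R_t$ has a constant objective, bounds $x\in[0,n]^n$, the constraints $y^0=z$, and the constraints

$$y^s_iy^s_q+y^s_jy^s_p\le y^s_iy^s_p+y^s_jy^s_q \tag{5}$$

for all $s\le t$ and all pairs of cycles $(i\,j)$, $(p\,q)$ of $\pi_s$ with $i<j$ and $p<q$.

Constraint (5) says that $(y^s_j-y^s_i)(y^s_q-y^s_p)\ge0$. Since $z$ has distinct entries, it forces step $s$ to exchange all of its pairs or none. By induction and Lemma 5.1(c), the feasible set of $R_t$ is $U_t$. So (b) follows from (4).

The permutation $\pi_t$ changes each expression only by reordering arguments of $\min$, $\max$, $+$ and $\times$. It therefore lies in the formulation group, which proves (a).

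A path in the tree of any $y^s_i$ meets at most two $\min$ or $\max$ operators per level, so this tree has $O(4^k)=O(n)$ nodes. There are $O(n\log n)$ constraints, which gives the size bound. □

Adjoining the opposite comparison gives the relabelled copy $\pi_tU_{t-1}$. No choice of orbit or leader shortens this iteration. For other values of $n$, adding variables fixed at distinct negative values still gives $\Omega(n\log n)$ rounds.

### 5.2 Binary programs

**5.3 Theorem**
*For $n=2\cdot4^k+1$, there is a binary program in $n$ variables on which the lexicographic rule, applied each time to the whole solution group, runs for $\frac{n-1}8\log_2\frac{n-1}2$ rounds. The solution group has order two before each round.*

*Proof.* For $u\in U_t$, choose thresholds $\theta_1\in\{0,\dots,N\}$ and $\theta_2\in\{N,\dots,2N\}$ for the two banks. Set $x_p=1$ if $u_p$ is at least the threshold of its bank, and $x_p=0$ otherwise. Append a *marker* variable equal to 0.

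Let $V_t$ consist of all these vectors and one further vector, equal to 1 on the marker and the first bank and to 0 on the second bank. Then $V_t=V_{t-1}\cup\pi_tV_{t-1}$, and Lemma 5.1(c) gives

$$V_{t-1}=\{x\in V_t\mid x_i\le x_j\text{ for all cycles }(i\,j)\text{ of }\pi_t\text{ with }i<j\}\ \ne\ V_t. \tag{6}$$

Each $x\in V_{t-1}$ is lexicographically no larger than $\pi_tx$. The lexicographic rule for $\{e,\pi_t\}$ therefore turns $V_t$ into $V_{t-1}$. It remains to show that $\mathrm{stab}(V_t)=\{e,\pi_t\}$.

Let $g\in\mathrm{stab}(V_t)$. The marker is the only variable equal to 1 at exactly one point. So $g$ fixes the marker and that point, and hence preserves each bank.

The number of ones in a bank determines its threshold. The largest value of coordinate $p$ in $U_t$ is the largest threshold at which $x_p=1$ occurs. Its smallest value is one less than the smallest threshold at which $x_p=0$ occurs. Hence $g$ preserves the ranges in $U_t$. In particular $\mathrm{stab}(V_0)=\{e\}$.

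For $t\ge1$ we may assume, as before, that $g$ fixes $a_t$ and $b_t$, and we must show that $g=e$. For $t=1$ this follows from (6).

Let $t\ge2$. Consider the threshold vectors with $x_{a_t}=0$ whose threshold in the bank of $Q_t$ is the first element of the block $I_1$ of $Q_t$. They form a $g$-invariant set. They are exactly the vectors obtained from $U_{t-1}$ with this threshold and an arbitrary threshold in the other bank. So, in the bank of $Q_{t-1}$, $g$ also preserves the ranges in $U_{t-1}$.

In that bank, the coordinates whose ranges in $U_{t-1}$ and $U_t$ differ are the four of $Q_{t-1}$. Their types change as $01\to02$, $01\to03$, $22\to02$ and $33\to03$. These four changes are distinct, so $g$ fixes all four coordinates. By (6), $g$ stabilizes $V_{t-1}$, and by induction $g\in\{e,\pi_{t-1}\}$. Since $g$ fixes $a_{t-1}$, we have $g=e$. □

### 5.3 The leading constant

**5.4 Theorem**
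*For all large $n$, there is an iterated narrowing with $n\log_2n-O(n\log\log n)$ complete rounds in which the solution group has order two before each round. Each round halves the number of optima by a single linear inequality with coefficients in $\{0,\pm1\}$.*

*Proof.* Choose an odd $M\ge5$ with $M=\Theta(n/\log n)$, and put $m=n-M$ and $r=\lfloor\log_2M\rfloor$. The variables are $x_1,\dots,x_m$ and $y_q$ for $q\in\mathbb Z_M$. The $y$ variables serve only to exclude unwanted symmetries. We start from the single point

$$x_k=2^k,\qquad y_q=-3+\cos(2\pi q/M)+\eta\sin(4\pi q/M),$$

where $\eta>0$ is small enough for the $y_q$ to be negative and distinct. Its stabilizer is trivial.

Let $\zeta=\exp(2\pi\sqrt{-1}/M)$ and $c(y)=\sum_qy_q\zeta^q$. Initially $c=M/2$. For $p\in\mathbb Z_M$, the reflection $\lambda_p:q\mapsto2p-q$ acts by $c\mapsto\zeta^{2p}\bar c$.

Every unfolding below is a disjoint union and acts on $y$ as some $\lambda_p$. If the mean of $c$ is $\rho\zeta^j$ before it, with $\rho$ real and nonzero, then the mean after it is

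$$\rho\cos\bigl(2\pi(p-j)/M\bigr)\,\zeta^p. \tag{7}$$

This is nonzero because $M$ is odd. So the mean always has the stated form.

We perform stages $k=M,\dots,m$. Stage $k$ permutes only the $y$ variables and $x_1,\dots,x_k$. When it begins, all points therefore have $x_k=2^k$. Let $\rho\zeta^j$ be the mean of $c$ at that moment. For $s=0,\dots,r-1$, unfold by the involution $\sigma$ which:

- exchanges $x_{k-i}$ with $x_{k-(2^{s+1}-1-i)}$ for $0\le i<2^s$;
- acts on $y$ as $\lambda_p$, where $2p\equiv2j+2^{s+1}-1\pmod M$.

Let $W'$ be the set before this step, and let $W=W'\cup\sigma W'$. At each point of $W'$, the value $2^k$ is in a position $k-i$ with $0\le i<2^s$. It exceeds the sum of the other values among $x_1,\dots,x_k$. Thus

$$\sum_{0\le i<2^s}x_{k-i}\ \ge\sum_{2^s\le i<2^{s+1}}x_{k-i} \tag{8}$$

holds strictly on $W'$ and fails on $\sigma W'$. The union is disjoint, and (8) turns $W$ into $W'$.

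Since $\lambda_p$ sends $\rho\zeta^{j+i}$ to $\rho\zeta^{j+2^{s+1}-1-i}$, induction on $s$ shows that

$$\text{the mean of }c\text{ over the points of }W\text{ with }x_{k-i}=2^k\text{ is }\rho\zeta^{j+i}\qquad(0\le i<2^{s+1}). \tag{9}$$

These means are distinct, as $2^{s+1}\le M$.

Let $g\in\mathrm{stab}(W)$. The signs of the values show that $g$ preserves the set of $y$ variables. The $y$-parts of the points are dihedral images of one vector with distinct entries, so $g$ acts on $\mathbb Z_M$ as an element of the dihedral group. It fixes the mean of $c$, which by (7) is a nonzero real multiple of $\zeta^p$. As $M$ is odd, $g$ acts on $y$ as $e$ or $\lambda_p$.

After multiplying by $\sigma$ if necessary, we may assume that $g$ fixes every $y$ variable. By (9) it then fixes all positions occurring in (8), so it stabilizes $W'$. By induction $g$ is the identity or the previous involution. The latter moves some $y$ variable, so $g=e$. Hence $\mathrm{stab}(W)=\{e,\sigma\}$.

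Reading the construction backwards gives $(m-M+1)r\ge(n-2M)(\log_2M-1)$ rounds, as claimed. □

## 6 Iterating without reformulation

### 6.1 Where new symmetries come from

When (2) is applied to the whole formulation group, new symmetries can arise only if the original program already contains comparisons.

**6.1 Proposition**
*Suppose that $P_0$ contains no comparison, and that each round is plain and adjoins (2) for an orbit $\omega_t$ of the whole formulation group, with leader $i_t$. Then the formulation group of $P_t$ is the pointwise stabilizer $H_t$ of $i_1,\dots,i_t$ in the formulation group $H_0$ of $P_0$. In particular $T\le n-1$.*

*Proof.* Assume the claim for all earlier rounds. Clearly $H_t$ preserves $P_t$. Conversely, a formulation symmetry $\pi$ of $P_t$ permutes the constraints that are not comparisons, so $\pi\in H_0$.

Suppose $\pi\in H_{s-1}$ with $s\le t$. Then $\pi$ preserves $\omega_s$. Earlier leaders are not in $\omega_s$, and $i_s$ is in no later orbit. So $i_s$ is the only $i\in\omega_s$ for which $P_t$ contains $x_i\le x_j$ for all other $j\in\omega_s$. Hence $\pi\in H_s$, and eventually $\pi\in H_t$. □

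### 6.2 An upper bound for short orbits

Now let $P_0$ be arbitrary. The idea is that the $T$ rounds give $2^T$ different ways of extending the comparisons of $P_0$ to a copy of those of $P_T$. We show that each has a short description.

**6.2 Theorem**
*If all rounds are plain and use orbits of length at most $\kappa$, then $T=O(n\log\kappa+n\log\log n)$, with an absolute implied constant.*

*Proof.* Assume $n\ge4$ and $\kappa\ge2$. Put

$$\ell=\lceil\log_2n\rceil,\qquad L=\kappa\ell^2,\qquad\Delta=24L\ell.$$

By Thm. 4.1, $T\le n\ell$.

*Step 1: the comparison digraphs.* Let $\Gamma_t$ have an arc $(i,j)$ whenever $x_i\le x_j$ is a constraint of $P_t$. Then $G_t$ acts on $\Gamma_{t-1}$ by automorphisms.

Variables in one strong component are equal at all feasible points, so the orbit $\omega_t$ used in round $t$ meets at least two strong components. These form an antichain for reachability. If (3) is used, each of them contains just one element of $\omega_t$, because $G_t$ induces the symmetric group on $\omega_t$. Thus no round merges strong components.

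Contract the strong components, and add isolated vertices to restore the number $n$. We may then assume that each $\Gamma_t$ is acyclic. It arises from $\Gamma_{t-1}$ by adding fewer than $\kappa$ arcs inside an orbit $\omega_t$ of $G_t$, along which a leader $i_t$ reaches the rest of $\omega_t$. Number the vertices so that all arcs of $\Gamma_T$ are increasing. Fix $g_t\in G_t$ with $g_t(i_t)\ne i_t$.

*Step 2: the extensions.* For a word $w\in\{0,1\}^T$, define

$$h_t=g_1^{w_1}\cdots g_t^{w_t},\qquad\Lambda_t=h_t(\Gamma_t),\qquad\gamma=h_T^{-1},$$

with $h_0=e$. Since $g_t$ preserves $\Gamma_{t-1}$, we have $h_t(\Gamma_{t-1})=\Lambda_{t-1}$. Hence $\Gamma_0=\Lambda_0\subset\dots\subset\Lambda_T$, and $\gamma$ is an isomorphism from $\Lambda_T$ to $\Gamma_T$. We need two facts.

(i) The two ends of an arc in $\Lambda_t\smallsetminus\Lambda_{t-1}$ lie in one orbit of $\mathrm{Aut}(\Lambda_{t-1})$, since this group contains $h_tG_th_t^{-1}$.

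(ii) The vertices $u_t=h_{t-1}(i_t)$ and $v_t=h_{t-1}g_t(i_t)$ depend only on $w_1,\dots,w_{t-1}$. The arcs of $\Lambda_t\smallsetminus\Lambda_{t-1}$ contain a path from $u_t$ to $v_t$ if $w_t=0$, and from $v_t$ to $u_t$ if $w_t=1$. So $w_t=0$ if and only if $\gamma(u_t)<\gamma(v_t)$.

We shall describe any $w$ with $O(n\log(\kappa\ell))$ bits to a decoder who knows all $\Gamma_t$, $i_t$ and $g_t$. As there are $2^T$ words, this proves the theorem.

*Step 3: a sample.* In a digraph, the *adjacency of $v$ to $r$* records which of $(v,r)$ and $(r,v)$ are arcs. A vertex $r$ *separates* two vertices if their adjacencies to $r$ differ.

There is a set $R$ of at most $2n/\ell$ vertices with the following property: any pair separated in $\Gamma_T$ by more than $\Delta$ vertices is separated by more than $2L$ vertices of $R$. To see this, include each vertex independently with probability $1/\ell$. The size condition fails with probability at most $1/2$, by Markov's inequality. The condition for a given pair fails with probability at most $\exp(-3L)\le n^{-3}$, by Chernoff's bound. Fix such an $R$. It does not depend on $w$.

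Let $E=\Lambda_T\smallsetminus\Lambda_0$, so that $|E|\le\kappa n\ell$. Call a vertex *heavy* if it meets more than $L$ arcs of $E$, and *light* otherwise. There are at most $2n/\ell$ heavy vertices. The description begins by listing the heavy vertices, their images under $\gamma$, and $\gamma^{-1}(r)$ for each $r\in R$. This takes $O(n)$ bits.

For a light vertex $v$, let $C(v)$ be the set of vertices $y$ such that:

- $y$ is not the image of a heavy vertex;
- for all but at most $L$ elements $r\in R$, the adjacency of $y$ to $r$ in $\Gamma_T$ equals that of $v$ to $\gamma^{-1}(r)$ in $\Gamma_0$.

The decoder can compute $C(v)$, and $\gamma(v)\in C(v)$ because $v$ is light. Two elements of $C(v)$ are separated by at most $2L$ vertices of $R$, and hence by at most $\Delta$ vertices of $\Gamma_T$.

*Step 4: few candidates are adjacent to a known neighbour.* We claim that if $(u,v)\in E$ and $v$ is light, then $\gamma(u)$ has at most $\Delta+2L+\kappa$ out-neighbours in $C(v)$ in $\Gamma_T$.

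Suppose otherwise, and let $J$ be the preimage of these out-neighbours under $\gamma$. All vertices of $J$ are light, and $v\in J$. Let $t$ be the last round in which $\Lambda_t$ gains an arc from $u$ into $J$, and let $(u,v')$ be such an arc. Let $J'$ be the set of out-neighbours of $u$ in $\Lambda_{t-1}$ that lie in $J$. Then $|J'|>\Delta+2L$.

Each $j\in J'$ is separated from $v'$ by at most $\Delta$ vertices in $\Lambda_T$. Both are light, so they are separated by at most $\Delta+2L$ vertices in $\Lambda_{t-1}$.

By (i), there is $\pi\in\mathrm{Aut}(\Lambda_{t-1})$ with $\pi(u)=v'$. The set $\pi(J')$ consists of more than $\Delta+2L$ out-neighbours of $v'$ in $\Lambda_{t-1}$. So every $j\in J'$ has an out-neighbour in $\pi(J')$. Applying powers of $\pi$, every vertex of $\pi^s(J')$ has an out-neighbour in $\pi^{s+1}(J')$, for all $s\ge0$. This gives an infinite directed walk in a finite acyclic digraph, a contradiction.

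Reversing all arcs in this argument proves the same bound for in-neighbours when $(v,u)\in E$. Consequently, if the decoder knows an arc of $E$ and the image of one end, then $O(\log(\kappa\ell))$ bits specify the image of the other end. No bits are needed if that end is heavy.

*Step 5: the description.* We go through the rounds in order. After round $t$ the decoder knows $w_1,\dots,w_t$, and hence the connected components of the undirected graph underlying $\Lambda_t\smallsetminus\Lambda_0$. A component is *small* if it has fewer than $\ell$ vertices, and *large* otherwise. We maintain the invariant that the decoder knows the relative order of the values of $\gamma$ on each small component, and the values themselves on each large component.

If $u_t$ and $v_t$ already lie in one component, the decoder deduces $w_t$ from (ii). Otherwise we supply $w_t$. In that case round $t$ joins their components, so this happens at most $n-1$ times.

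We then insert the arcs of round $t$ one at a time. Whenever components of sizes $p$ and $q$ merge, we restore the invariant as follows.

- If the union is small, we specify how the two orders interleave, using $\lceil\log_2\binom{p+q}{p}\rceil$ bits. Over the history of a small component of size $s$, these binomial coefficients multiply to $s!$. The total cost is at most $n+n\log_2\ell$.
- If both parts are small and the union is large, we give the image of one vertex, using $\ell$ bits. Such unions are pairwise disjoint, so there are at most $n/\ell$ of them. The total cost is at most $n$.
- Whenever the union is large, we give its missing images one at a time, along arcs from vertices with known images, as in Step 4. Each vertex is treated at most once. The total cost is $O(n\log(\kappa\ell))$.

The decoder recovers $w$ from $O(n\log(\kappa\ell))$ bits in all. □

## 7 Application to Branch-and-Bound

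For $m\ge2$ we define a Mixed-Integer Linear Program $P_0$. Each *level* $t\le m$ has binary variables $a_t,b_t,c_t,d_t,A_t,B_t,C_t,D_t$, subject to

$$\begin{gathered}
a_t+b_t=1,\qquad c_t+d_t=1,\qquad A_t+B_t+C_t+D_t=1,\qquad c_t\le d_t,\\
A_t+b_t\le1,\qquad B_t+a_t\le1,\qquad C_t+d_t\le1,\qquad D_t+c_t\le1.
\end{gathered}\tag{10}$$

For each $t<m$ there are a continuous variable $y_t\in[0,1]$ and the constraints

$$\begin{aligned}
y_t&\le A_t+B_t, & y_t&\le C_t+D_t,\\
A_t+B_t+a_{t+1}+c_{t+1}&\le2,\qquad & C_t+D_t+a_{t+1}+d_{t+1}&\le2,\\
A_t+B_t+b_{t+1}+d_{t+1}&\le2, & C_t+D_t+b_{t+1}+c_{t+1}&\le2.
\end{aligned}\tag{11}$$

The objective is to maximize $\sum_{t<m}t\,y_t$. Let $P_s$ be $P_0$ with $a_t\le b_t$ adjoined for all $t\le s$.

We consider BB trees that branch on arbitrary valid linear disjunctions in the binary variables. Each node is bounded by its linear relaxation, without cutting planes.

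**7.1 Theorem**
*The program $P_0$ has $9m-1$ variables and optimal value 0. Moreover:*

*(a) $P_0,\dots,P_m$ is an iterated narrowing with plain and complete rounds, and the formulation group has order two before each round;*

*(b) a BB tree with $4m+1$ nodes proves the bound 0 for $P_m$;*

*(c) if $P_0$ is narrowed by any linear constraints on the binary variables that keep an optimum in each orbit of its solution group, then every BB tree proving the bound 0 has at least $2^{m-1}$ leaves.*

*Proof.* Write $a_{m+1}=A_m+B_m$. By (10) and (11), the feasible points are parametrized by $(a_1,\dots,a_{m+1})\in\{0,1\}^{m+1}$. They satisfy $y=0$, $c_t=C_t=0$, $d_t=1$ and

$$b_t=1-a_t,\qquad A_t=a_ta_{t+1},\qquad B_t=(1-a_t)a_{t+1},\qquad D_t=1-a_{t+1}. \tag{12}$$

All of them are optimal.

(a) A formulation symmetry of $P_s$ fixes each $y_t$, as the objective coefficients are distinct. It therefore preserves the four capital variables of each level $t<m$ and, by the four-term equations, those of level $m$. The two-term constraints then show that it preserves every level and its partition $\{\{a_t,b_t\},\{c_t,d_t\}\}$. They also show that it acts on the capital letters as on the small ones. Put

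$$\alpha_t=(a_t\,b_t)(A_t\,B_t),\qquad\beta_t=(a_t\,c_t)(b_t\,d_t)(A_t\,C_t)(B_t\,D_t).$$

The comparisons restrict the action to $e$ or $\beta_t$ on levels $t\le s$, and to $e$ or $\alpha_t$ on levels $t>s$.

For such a permutation, the constraints (11) of index $t$ are preserved exactly when $\beta_t$ and $\alpha_{t+1}$ both occur or both do not. Hence the formulation group of $P_0$ is $\{e,\alpha_1\}$, and that of $P_s$ is $\{e,\beta_s\alpha_{s+1}\}$ for $1\le s<m$.

The next constraint $a_{s+1}\le b_{s+1}$ is (2) for an orbit of this group. Since $a_{s+1}+b_{s+1}=1$, it keeps exactly one optimum from each pair of symmetric optima.

(b) Branch successively on the $2m$ variables $a_t$ and $c_t$. Each child with value 1 has an infeasible relaxation. At the remaining node $b_t=d_t=1$ for all $t$. Then (11) gives $A_t+B_t=0$, and so $y_t=0$, for all $t<m$.

(c) An element of the solution group of $P_0$ induces a bijection of $\{0,1\}^{m+1}$ that permutes the variables, viewed as functions of the bits. The variables equal to 1 on exactly half of the cube are bits or their complements, and every bit occurs among them. So the bijection permutes and complements bits.

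It also permutes the functions $A_t$ and $B_t$. By (12), these involve bit $t$ with both signs and bit $t+1$ only positively. The bijection therefore preserves the directed path $1\to2\to\dots\to m+1$, and can complement only bit 1. Thus $(a_2,\dots,a_m)$ is constant on each orbit.

Choose a surviving optimum for each of the $2^{m-1}$ values of $(a_2,\dots,a_m)$. Each lies in some leaf. If two lie in the same leaf, their midpoint satisfies its relaxation and has $A_t+B_t=C_t+D_t=1/2$ for some $t<m$. Raising $y_t$ to $1/2$ preserves feasibility and gives a positive objective value, so this leaf does not prove the bound 0. The chosen optima therefore lie in distinct leaves. □

## 8 Conclusion

The symmetries created by SBCs can be exploited, and they run out quickly. With reformulation between rounds, the largest number of leader rounds is $\Theta(n\log n)$, and the largest number of complete rounds is $(1-o(1))\log_2n!$. Both are reached with solution groups of order two. A small formulation group, such as many of those tabulated in [12], therefore does not by itself limit what symmetry breaking can gain.

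Our results for plain iterations are not tight. For orbits of bounded length, the largest number of rounds lies between $\Omega(n)$ and $O(n\log\log n)$. For unrestricted orbits we have only the upper bound $\log_2n!$. Finally, our examples were constructed for the purpose, and we have not tested how often repeated detection helps on library instances.
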